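# Joint Categorisation of Bayesian Network Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** For some parameters of a Bayesian network, the graph determines whether an increase raises or lowers an output probability. For the other parameters both effects occur, but not in every combination. We study which combinations occur, for outputs with one binary hypothesis variable and under proportional co-variation. Unless they belong to the table of the same unobserved variable, two such parameters have always equal effects, always opposite effects, or all four combinations, and a graphical criterion tells which. For binary polytrees we characterise the possible combinations for all parameters at once. This gives a linear-time test and reveals parity constraints of unbounded length. Beyond binary polytrees the problem is hard for the existential theory of the reals, both for one fixed polytree on four variables with unbounded numbers of values and for binary networks with at most six parents per variable.

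## 1 Introduction

A *Bayesian network* consists of an acyclic directed graph and a conditional probability table (CPT) for each variable [13]. The entries of the tables are its parameters. An output probability is a monotone function of each single parameter [6], and the direction of this function is the *qualitative effect* of the parameter. Qualitative effects are used to simplify inference in credal networks [3] and to tune several parameters together [4].

Bolt and Renooij [5] categorised parameters by what the graph reveals about their effect. Parameters with a guaranteed direction receive '+' or '−'. Those whose direction depends on the numbers receive '?'. This last category can contain almost all parameters of a network.

The categorisation treats one parameter at a time, whereas its applications change many. We therefore ask whether the question marks are independent. They are not. In a binary chain $H\to V_1\to V_2\to V_3$ with hypothesis $H$ and evidence for $V_3$, all three of $\Pr(v_1|h)$, $\Pr(v_2|v_1)$ and $\Pr(v_3|v_2)$ are in category '?'. Yet whenever their effects are non-zero, an even number of them are negative.

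In this paper we investigate which combinations of effects a network structure admits. The closest earlier results are those for single parameters in [3, 5]. Complexity results are known for parameter tuning [9] and for monotonicity of parametric Markov chains [17], but the inputs to those problems include probabilities or expressions for them. Our inputs contain only a structure and signs. To our knowledge, the joint question has not been studied before.

## 2 Preliminaries

### 2.1 Backbone Networks and Notation

We consider a query $q=\Pr(h|\mathbf e)$ with one binary hypothesis variable $H$, evidence variables $\mathbf E$ and remaining variables $\mathbf R$. Each variable has at least two values. We write $pa(V)$ for the parents of $V$ and $fa(V)=pa(V)\cup\{V\}$. An assignment $\pi$ to $pa(V)$ is a *row* of the CPT of $V$.

As in [5], the network has been pruned to its *backbone*: the graph is connected, evidence variables have no children, and every variable in $\mathbf R$ has a descendant in $\{H\}\cup\mathbf E$. A *structure* consists of such a graph, the sets of values and the query. A *quantification* is a choice of strictly positive CPTs. A rational function of the parameters that is not identically zero is non-zero *generically*, that is, on an open dense set of quantifications.

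### 2.2 Relating Effects to Probabilities

When a parameter $x=\Pr(v|\pi)$ is varied, the rest of its row is co-varied proportionally. For binary variables this is the only possibility. The *effect* $\operatorname{sg}(x)$ is the sign of $dq/dx$. For an evidence variable we consider only the parameters of its observed value.

For an assignment $\mathbf a$ to variables outside $\mathbf E$, let
$$\gamma(\mathbf a)=\Pr(h|\mathbf a\mathbf e)-q,\qquad \delta(\mathbf a)=\Pr(\mathbf a|\mathbf e)\,\gamma(\mathbf a).$$
Thus $\delta$ is a signed measure of total mass zero. Differentiating $q=\Pr(h\mathbf e)/\Pr(\mathbf e)$ and dropping positive factors gives, for $V\notin\mathbf E$,
$$\operatorname{sg}(x)=\operatorname{sign}\Big(\varphi(v)-\sum_{v'}\Pr(v'|\pi)\,\varphi(v')\Big),\qquad \varphi(v')=\Pr(\mathbf e|v'\pi)\,\gamma(v'\pi),\tag{1}$$
and for $V\in\mathbf E$,
$$\operatorname{sg}(x)=\operatorname{sign}\gamma(\pi)=\operatorname{sign}\delta(\pi).\tag{2}$$

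For our queries, category '?' of [5] consists of the parameters of the variables in $\mathbf R$ and of the evidence variables that are not children of $H$.

We use two symmetries. *Relabelling* the values of a variable in $\mathbf R$ throughout the CPTs preserves $q$ and permutes the parameters together with their effects. Exchanging $h$ and $\bar h$ turns $q$ into $1-q$. It therefore reverses the effect of every parameter of a variable $V$ with $H\notin fa(V)$.

## 3 Joint Categorisation in a Backbone Network

A *pattern* assigns $+$ or $-$ to some parameters of a structure. It is *complete* if it assigns a sign to all of them, and *realisable* if these signs are the effects in some quantification. *Joint categorisation* is the problem of deciding whether a given pattern is realisable in a given structure. The size of a structure includes its number of parameters. Table 1 summarises our results.

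Table 1: Joint categorisation for one binary hypothesis variable.

| Structure | Pattern | Result |
|---|---|---|
| any | two '?' parameters, not of the same variable in $\mathbf R$ | graphical criterion (Proposition 1) |
| binary polytree | any | characterisation, linear time (Proposition 2) |
| one polytree on four variables, any numbers of values | complete | $\exists\mathbb R$-complete (Proposition 3) |
| binary, at most six parents per variable | complete | $\exists\mathbb R$-hard (Proposition 4) |

Here $\exists\mathbb R$ is the class of problems that reduce in polynomial time to the solvability of polynomial inequalities over the reals. It contains NP [11].

## 4 Categorisation of Pairs of Parameters

### 4.1 Gates and Anchors

Consider the moral graph of the backbone, in which parents of a common child are joined and directions are dropped, and delete $\mathbf E$ from it. The result is connected. Separation in it coincides with d-separation when $\mathbf E$ is added to the conditioning set [10].

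The *gate* $\partial\mathbf X$ of a set $\mathbf X$ of non-evidence variables consists of the members of $\mathbf X$ that have a path to $H$ in this graph avoiding all other members. The gate separates the rest of $\mathbf X$ from $H$. For an assignment $\mathbf a$ to $\mathbf X$, therefore, $\gamma(\mathbf a)$ equals $\gamma$ of its restriction to $\partial\mathbf X$.

Two kinds of '?' parameter $x=\Pr(v|\pi)$ of a variable $V$ receive an *anchor*:

- If $V\in\mathbf E$, the anchor is the restriction of $\pi$ to $\partial pa(V)$.
- If $V\in\mathbf R$, $\partial fa(V)=\{V\}$, and $V$ is binary or a root, the anchor is $V=v$.

In both cases $\operatorname{sg}(x)$ is the sign of $\gamma$ at the anchor. The first case is Equation (2). The second follows from (1), since for a root the sum vanishes, and for binary $V$ the signs of $\gamma(v)$ and $\gamma(\bar v)$ are opposite.

**Lemma 1** *(a) Let $\mathbf a,\mathbf a'$ be assignments to $\mathbf X\subseteq\mathbf R$ that differ on $\partial\mathbf X$. Then $\gamma(\mathbf a)\ne\gamma(\mathbf a')$ in some quantification in which no CPT depends on a parent in $\mathbf X$ on which $\mathbf a$ and $\mathbf a'$ agree.*

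*(b) Every '?' parameter can have either effect, and its effect is generically non-zero.*

**Proof** (a) Let $\mathbf J$ be the set of variables on which $\mathbf a$ and $\mathbf a'$ differ, and let $\mathbf S=\mathbf E\cup(\mathbf X\setminus\mathbf J)$. Then $\mathbf J$ is d-connected to $H$ given $\mathbf S$. Equivalently, there is a walk from $\mathbf J$ to $H$ whose head-to-head nodes are exactly its visits to $\mathbf S$ [15]. Take a shortest such walk, starting at $U\in\mathbf J$, and retain only its arcs. No retained arc leaves $\mathbf S$, and the other members of $\mathbf J$ are isolated.

Almost every quantification of a graph has only the independences given by d-separation [12]. Hence some quantification of the retained graph has $\Pr(h|u\mathbf s)\ne\Pr(h|u'\mathbf s)$ for some $u,u',\mathbf s$. Renaming the values of $U$ and $\mathbf S$ gives the claim.

(b) For $V\in\mathbf E$, part (a) gives a quantification in which $\delta$ is non-zero on some row, and hence takes both signs. For $V\in\mathbf R$, add a new root as a parent of $V$ and apply (a) to it. This shows that $q$ depends on the CPT of $V$. Some row then has a non-zero effect. It has effects of both signs, as the expressions in (1) have weighted sum zero. In either case the symmetries move these effects to any parameter of $V$. $\square$

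**Lemma 2** *Let $W\in\mathbf E$ with $H\notin pa(W)$, and let $\mathbf b\ne\mathbf b'$ be assignments to $\mathbf Y=\partial pa(W)$. Then $\gamma(\mathbf b)\gamma(\mathbf b')$ can be negative. It can also be positive, unless $\mathbf Y$ is a single binary variable.*

**Proof** The numbers $f(\mathbf y)=\Pr(h|\mathbf y\mathbf e)$ do not depend on the CPT of $W$, and by Lemma 1 they are generically distinct. Through this CPT we can make $\Pr(\mathbf Y|\mathbf e)$ any positive distribution. So $q$ can be any number strictly between $\min f$ and $\max f$.

Placing $q$ between $f(\mathbf b)$ and $f(\mathbf b')$ gives a negative product. If $\mathbf Y$ has at least three assignments, relabel so that $f(\mathbf b)$ is neither the minimum nor the maximum. We can then place $q$ below both numbers or above both. $\square$

### 4.2 Linked and Unconstrained Pairs

Parameters with the same anchor have the same effect, even if they belong to different CPTs. The next proposition shows that anchors account for all constraints between two parameters from different CPTs. In particular, there are no one-way implications between their effects.

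**Proposition 1** *Let $x$ and $y$ be distinct '?' parameters that do not belong to the same variable in $\mathbf R$. If they have the same anchor, then always $\operatorname{sg}(x)=\operatorname{sg}(y)$. If their anchors are the two values of one binary variable, then always $\operatorname{sg}(x)=-\operatorname{sg}(y)$. Otherwise all four patterns on $\{x,y\}$ are realisable.*

**Proof** The first two claims follow from Section 4.1. For the third, let $x=\Pr(v|\pi)$ belong to $V$ and let $y$ belong to $W$. If $H$ is a parent of neither, it suffices to realise both signs of $\operatorname{sg}(x)\operatorname{sg}(y)$, since we can then exchange $h$ and $\bar h$.

Suppose that $V,W\in\mathbf R$. By acyclicity we may assume $V\notin pa(W)$. By Lemma 1, we can give $y$ either effect while $\operatorname{sg}(x)\ne0$. Relabelling $V$ then gives $x$ either effect and preserves that of $y$.

We may now assume that $W\in\mathbf E$, and that $y$ has anchor $\mathbf b$ on $\mathbf Y=\partial pa(W)$. If $V\in\mathbf R\setminus\mathbf Y$, the same relabelling applies. We treat four further cases.

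*Case 1: $x$ has an anchor on $\mathbf Y$.* Apply Lemma 2.

*Case 2: $H\notin pa(V)$, and relabelling some $U\in\mathbf Y$ always preserves $\operatorname{sg}(x)$.* Let $\mathbf b'$ differ from $\mathbf b$ only in $U$. By Lemma 2 and genericity, we can have $\gamma(\mathbf b)\gamma(\mathbf b')<0$ and $\operatorname{sg}(x)\ne0$. Exchanging the two values of $U$ reverses $\operatorname{sg}(y)$ only.

Up to interchanging $x$ and $y$, these two cases cover $V\in\mathbf E$. So let $V\in\mathbf Y$.

*Case 3: $\partial fa(V)$ contains a parent of $V$.* Let $\mathcal L$ be the set of quantifications in which no CPT depends on the parent $V$. On $\mathcal L$, the function $\gamma(\pi)$ is not identically zero. This is clear if $H\in pa(V)$. Otherwise it follows by relabelling from Lemma 1(a), applied to two assignments to $fa(V)$ that differ only in a parent in the gate.

On $\mathcal L$ we have $\delta(v)=\sum_{\pi'}\Pr(v|\pi')\delta(\pi')$, and the $\delta(\pi')$ do not depend on the CPT of $V$. We can thus make $\delta(v)\ne0$, so that $\gamma$ takes both signs on the assignments to $\mathbf Y$. Relabel $\mathbf Y$ to give $\gamma(\mathbf b)$ the desired sign, and perturb within $\mathcal L$ so that $\gamma(\pi)\neq0$.

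Now multiply by $1+\varepsilon$ the parameters of $W$ in the rows with $V=v$. For small $\varepsilon$ of either sign, $\operatorname{sg}(y)$ is unchanged, while (1) gives $\operatorname{sg}(x)=\operatorname{sign}(\varepsilon\gamma(\pi))$.

*Case 4: $\partial fa(V)=\{V\}$.* Then $H\notin pa(V)$. Any other member of $\mathbf Y$ has a path to $H$ avoiding $V$, and so is not a parent of $V$. By Case 2 we may therefore assume $\mathbf Y=\{V\}$. By Case 1 we may assume that $V$ is neither binary nor a root.

The numbers $f(v')=\Pr(h|v'\mathbf e)$ depend on neither the CPT of $V$ nor that of $W$. By genericity and relabelling, we can have $f(v^-)<f(v)<f(v^+)$ for some values $v^-,v^+$. Concentrate row $\pi$ on $v^+$ and all other rows on $v^-$, and choose the CPT of $W$ so that $q=f(v)$. The expression (1) for the value $v$ is then negative in row $\pi$ and positive in the other rows. This persists in a nearby generic quantification. Relabelling the parents of $V$ now reverses $\operatorname{sg}(x)$ and preserves $\operatorname{sg}(y)$. $\square$

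## 5 Categorisation of the Parameters of a Binary Polytree

In this section the backbone is a polytree, that is, its underlying undirected graph is a tree. All variables take values $\pm1$, with $h$ and the observed values equal to $+1$. The effect of a row $\pi$ of $V$ means that of $\Pr(V=+|\pi)$.

For $V\neq H$, let $V^*$ be the neighbour of $V$ on the path to $H$. We call $V$ *descending* if $V^*$ is its parent and *ascending* if $V^*$ is its child. Evidence variables are descending, and so are all children of a descending variable. The *branch* of $V$ consists of $V$ and the variables whose path to $H$ passes through $V$.

The realisable patterns are generated by two families of signs. The sign $c(V)$ says whether $V=+$ favours $h$. The sign $k(V)$ says whether the evidence below $V$ supports the value of $V$ that favours $h$. The proof uses sign rules familiar from qualitative probabilistic networks [18].

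**Proposition 2** *A complete pattern on a binary polytree is realisable if and only if there are signs $c(V)$ for $V\notin\mathbf E$ and $k(V)$ for descending $V\in\mathbf R$ such that:*

1. *$c(H)=+$, and all rows of $H$ have effect $+$;*
2. *all rows of an ascending $V$ have effect $c(V)$;*
3. *the rows with $V^*=u$ of a descending $V$ have effect $u\,c(V^*)$ if $V\in\mathbf E$, and $u\,c(V^*)c(V)k(V)$ if $V\in\mathbf R$;*
4. *every descending $V\in\mathbf R$ without a child in $\mathbf E$ has a child $C$ with $k(C)=k(V)$.*

*Realisability of an arbitrary pattern on a binary polytree can be decided in linear time.*

**Proof** We use two facts about binary variables. The sign of a covariance is that of the determinant of the joint table, and is unchanged by positive scaling of rows and columns. Also, correlations multiply across a separating binary variable [7].

For descending $V\in\mathbf R$, let $\lambda_V(v)$ be the probability, given $v$, of the evidence in the branches of its children. Put
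$$L_V=\frac{\lambda_V(+)-\lambda_V(-)}{\lambda_V(+)+\lambda_V(-)},$$
and put $L_V=1$ for $V\in\mathbf E$.

*Necessity.* Given a realisation, define
$$c(V)=\operatorname{sign}\operatorname{Cov}(H,V|\mathbf e),\qquad k(V)=c(V)\operatorname{sign}L_V.\tag{3}$$
Condition 1 is immediate from (1). The parameters of an ascending $V$ are anchored at $V$, which gives condition 2. For descending $V$ the relevant gate is $\{V^*\}$. If $V\in\mathbf R$, then moreover $\Pr(\mathbf e|v\pi)$ is proportional, as a function of $v$, to $\lambda_V(v)$. By (1) and (2), the effect is $u\,c(V^*)\operatorname{sign}L_V$, which gives condition 3. All signs in (3) are non-zero, since each is a factor of some effect.

Let $V\in\mathbf R$ be descending with all its children in $\mathbf R$. For a child $C$, average its CPT over its other parents, each distributed according to the evidence in its own branch. This gives a stochastic matrix $T_C$, and
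$$\lambda_V(v)\propto\prod_C\sum_{z=\pm1}T_C(z|v)\lambda_C(z).$$
The posterior table of $(V,C)$ is a rescaling of $T_C$, so $\operatorname{sign}\det T_C=c(V)c(C)$. The factor for $C$ therefore varies with $v$ in the direction $c(V)c(C)\operatorname{sign}L_C=c(V)k(C)$. Some factor must vary in the direction $c(V)k(V)$ of the product. This is condition 4.

*Sufficiency.* Given $c$ and $k$, we construct a quantification satisfying (3). For descending $V$, put $\ell(V)=c(V)k(V)$ if $V\in\mathbf R$ and $\ell(V)=+$ if $V\in\mathbf E$. For ascending $W$, let $m_W$ be its mean given the evidence in its branch. We use the CPTs
$$\Pr(v|\pi)=\begin{cases}\frac12+\frac v2\sum_{W\in pa(V)}a_W(w-m_W)&\text{if $V=H$ or $V$ is ascending,}\\[1mm]
\frac12+\frac{vu}2\Big(a_V+\sum_{W\in pa(V)\setminus\{V^*\}}a_W(w-m_W)\Big)&\text{if $V$ is descending,}\end{cases}$$
where $u$ and $w$ are the values of $V^*$ and $W$ in $\pi$. The coefficients are small enough to keep all entries positive, and have the following signs:

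- For ascending $W$ with $V=W^*$ descending, $a_W$ has sign $c(W)c(V^*)\ell(V)$.
- For every other $V\in\mathbf R$, $a_V$ has sign $c(V)c(V^*)$.
- For $V\in\mathbf E$, $a_V$ has sign $\ell(V^*)$ if $V^*$ is descending, and is positive otherwise.

Both $m_V$ and $L_V$ depend only on coefficients of variables strictly beyond $V$. We can therefore choose magnitudes from the outside inwards, and do so to ensure $\operatorname{sign}L_V=\ell(V)$. Indeed, for descending $V\in\mathbf R$,
$$\lambda_V(v)\propto\prod_C(1+v\,a_CL_C).$$
An evidence child, or else the child provided by condition 4, has $\operatorname{sign}(a_CL_C)=\ell(V)$. Make the coefficients of the other children so small that this factor dominates.

It remains to check the covariances. For $W$ as in the first item, the posterior table of $(V^*,W)$ is a rescaling of $1+uL_V(a_V+a_W(w-m_W))$. Its determinant has the sign of $L_Va_W$, which is $c(V^*)c(W)$. For $V$ as in the second item, the covariance of $V$ and $V^*$ has the sign of $a_V$. Multiplying signs outwards from $H$ gives (3).

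*Complexity.* A prescribed effect of $V$ constrains only the labels of $V$ and $V^*$. Working towards $H$, compute for each variable which of its at most four labels extend to its branch. Condition 4 needs one additional bit while the children are scanned. $\square$

As an example, take the chain $H\to V_1\to\dots\to V_n$ with $\mathbf E=\{V_n\}$. Let $t_i$ be the effect of the row of $V_i$ in which its parent is $+$. Condition 4 makes $k$ constant, and condition 3 gives
$$t_1t_2\cdots t_n=k^{\,n-1}.$$
The signs $c(V_i)$ allow any $t_1,\dots,t_{n-1}$. For even $n$, therefore, all $2^n$ patterns occur. For odd $n$, exactly those with an even number of negative effects occur: any $n-1$ of the effects are unconstrained, and together they determine the last. Realisability thus cannot be decided by inspecting a bounded number of parameters at a time.

## 6 Categorisation beyond Binary Polytrees

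We now show that dropping either restriction of Section 5 makes the problem hard. Both reductions start from the following problem.

> ORDER: given a sign $\chi(i,j,k)$ for all $1\le i<j<k\le n$, are there points $p_i=(\xi_i,\eta_i)$ with $\xi_1<\dots<\xi_n$ such that $p_j$ lies strictly above the line $p_ip_k$ when $\chi(i,j,k)=+$, and strictly below it otherwise?

By point–line duality this is the stretchability problem for simple pseudoline arrangements, with the lines numbered by slope. It is $\exists\mathbb R$-complete by Mnëv's universality theorem [16], [11, Section 4].

### 6.1 Polytrees with Non-binary Variables

With non-binary variables, a single head-to-head node suffices, and no evidence is needed.

**Proposition 3** *For the graph with arcs $U\to V$, $W\to V$, $V\to H$ and the query $\Pr(h)$, joint categorisation is $\exists\mathbb R$-complete when the numbers of values of $U,V,W$ are part of the input. This holds even for complete patterns.*

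**Proof** Write $g(v)=\gamma(v)$ and $M(u,w)=\gamma(uw)$. By (1), the effects of $\Pr(v|uw)$, $\Pr(u)$ and $\Pr(w)$ are the signs of
$$g(v)-M(u,w),\qquad \sum_w\Pr(w)M(u,w),\qquad\sum_u\Pr(u)M(u,w).$$
These are polynomials of polynomial size, so the problem is in $\exists\mathbb R$.

As in hardness proofs for sign rank [1, 2], we first turn $\chi$ into a sign matrix $S$ with one row per point. Each pair $i<k$ gives two columns. Both record on which side of $p_ip_k$ the other points should lie, with $+$ for above. One assigns $+$ to both $i$ and $k$, and the other assigns $-$ to both.

The instance is solvable exactly if there are points with increasing abscissae, and a non-vertical line per column, whose relative positions are given by $S$. In one direction, shift each line $p_ip_k$ slightly down and up. In the other, for $i<j<k$ a line separating $p_j$ from $p_i$ and $p_k$ forces the sign of the triple.

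*The pattern.* The values of $V$ are, in this order,
$$\bot,\ \nu,\ z^-,\ z^+,\ x_1,\dots,x_n,\ y_n,\dots,y_1,\ \top.$$
A *gap* lies between consecutive values, and the *central* gap lies between $z^-$ and $z^+$. To *place* a pair $(u,w)$ in a gap is to prescribe $-$ for $\Pr(v|uw)$ if $v$ precedes the gap, and $+$ otherwise.

The variable $W$ has values $j_1,j_2,j_3$ for each column $j$ of $S$. Its first value has prescribed effect $-$, and the others have $+$. The variable $U$ has the following values.

- A value $u_{ij}$ with effect $S_{ij}$ for each entry of $S$. If $S_{ij}=+$, its pairs with $j_1,j_2,j_3$ are placed just before $x_i,y_i,\nu$ respectively, and its other pairs just before $z^-$. If $S_{ij}=-$, they are placed just after $x_i,y_i,\nu$, and the others just after $z^+$.
- One value for each non-central gap, with all its pairs in that gap. Its effect is $-$ if the gap precedes the central one, and $+$ otherwise.
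- Values $u^+$ and $u^-$, with effects $+$ and $-$ and all their pairs in the central gap.

Finally, each $\Pr(h|v)$ has effect $+$.

*From a realisation to points.* Every gap is occupied, so $g$ increases along the list. The effects of $u^-$ and $u^+$ force $g(z^-)<0<g(z^+)$. If $S_{ij}=+$, it follows that
$$0<\sum_w\Pr(w)M(u_{ij},w)<\Pr(j_1)g(x_i)+\Pr(j_2)g(y_i)+\Pr(j_3)g(\nu).$$
If $S_{ij}=-$, both inequalities are reversed. The points $(g(x_i),g(y_i))$, with the lines defined by the right-hand sides, thus realise $S$.

*From points to a realisation.* After a vertical shear and a translation, we may assume that $0<\xi_1<\dots<\xi_n<\eta_n<\dots<\eta_1$ and that line $j$ is $a_j\xi+\eta=b_j$ with $a_j,b_j>0$. Take $\Pr(j_1):\Pr(j_2):\Pr(j_3)=a_j:1:b_j$, and let $g$ have the values
$$-2,\ -1,\ -\varepsilon,\ \varepsilon,\ \xi_1,\dots,\xi_n,\ \eta_n,\dots,\eta_1,\ \eta_1+1.$$
Choose each $M(u,w)$ in its gap. For $u=u_{ij}$, choose it within $\varepsilon$ of the value next to which it was placed. For small $\varepsilon$, the averages over $w$ have the prescribed signs for all $u\ne u^\pm$.

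Choose a small vector $r(w)$ with the signs prescribed for $W$ and with $\sum_w\Pr(w)r(w)=0$. Put $M(u^\pm,w)=r(w)\pm\varepsilon/2$. Give the other values of $U$ a small total probability, and divide the rest between $u^+$ and $u^-$ so that the overall mean of $M$ is zero. As the small total tends to zero, the averages over $u$ tend to $r(w)$, so they have the prescribed signs too.

Finally set $\Pr(h|v)=\frac12+\kappa g(v)$ for a small $\kappa>0$. Choose positive rows $\Pr(V|uw)$ under which $g$ has mean $M(u,w)$, which is possible as $g(\bot)<M(u,w)<g(\top)$. Then $q=\frac12$ and the pattern is realised. $\square$

Some configurations of $n$ points in general position need $2^{\Omega(n)}$ bits in every realisation of their triple orientations with integer coordinates [8]. The points above are, up to translation, $(\Pr(h|x_i),\Pr(h|y_i))$. Hence there are realisable patterns of size polynomial in $n$ for which every rational realisation needs $2^{\Omega(n)}$ bits.

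### 6.2 Binary Networks with Loops

The previous reduction stores the instance in one large CPT. Hardness also arises when all CPTs are small. We encode numbers as values of $\delta$. Linear inequalities then follow from the consistency of marginals, an idea used for linear programs by Průša and Werner [14]. Products come from a hidden variable that is separated from $H$ by three others.

**Proposition 4** *Joint categorisation is $\exists\mathbb R$-hard for binary networks with at most six parents per variable, even for complete patterns.*

**Proof** *A system of inequalities.* Each condition $\chi(i,j,k)$ states that a sum of six terms $\pm\xi_l\eta_m$ is positive. Introduce unknowns $z,s_{lm},s'_{lm}$ with
$$\xi_l\eta_m>s_{lm}z,\qquad s'_{lm}z>\xi_l\eta_m,$$
and require all unknowns so far to be positive. In the sums, replace $+\xi_l\eta_m$ by $s_{lm}$ and $-\xi_l\eta_m$ by $-s'_{lm}$. Together with $\xi_1<\dots<\xi_n$, this system is solvable exactly if the instance is. By scaling and translating the points, a solution can be chosen with all unknowns close to $3/2$.

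Replace each product inequality $y_1y_2>y_3y_4$, using four new unknowns, by
$$a<y_1,\qquad d<4y_2,\qquad b>2y_3,\qquad c>2y_4,\tag{4}$$
$$a>0,\qquad d>0,\qquad ad>bc.\tag{5}$$
These imply the original inequality. Conversely, if the $y_i$ lie in $(1,2)$ and satisfy it, then values close to the bounds in (4) satisfy (5), and also
$$a<b,\qquad a<c.\tag{6}$$

Apart from (5), all inequalities are now linear and homogeneous. Using new unknowns for partial sums, and writing $y>0$ as $y+y>0$, we give each the form $\tau_1+\dots+\tau_r>0$, with $r\in\{2,3\}$ and each $\tau_i$ a signed unknown. We then replace every occurrence $\tau_i$ by a fresh unknown $y'$, adding the inequality $\tau_i-y'>0$.

*The network.* All variables take values $\pm1$, with $h$ and the observed values equal to $+1$. Each quadruple $a,b,c,d$ gets a *block* of three variables $X_0,X_1,X_2$, with the interpretation
$$a=\delta(+++),\quad b=-\delta(++-),\quad c=-\delta(+-+),\quad d=\delta(+--).$$
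Every other unknown $y$ gets a block of one variable $Y$, with $y=\delta(Y=+)$.

Complementing an event negates its $\delta$. Each linear inequality therefore reads
$$\delta(B_1)+\dots+\delta(B_r)>0,\tag{7}$$
where the $B_i$ are non-empty proper events on distinct blocks. Its *scope* consists of these blocks and a private variable $D$. A scope has at most five variables, two scopes share at most one block, and every block lies in some scope. Each variable in a scope has the root $H$ as its only parent.

For each linear inequality we add two evidence variables.

- The *test* has the scope as its parents. Let $N$ count the events $B_i$ that hold in a row. The prescribed effect is $+$ if $N=r$, $-$ if $N\le r-2$, and the value of $D$ if $N=r-1$.
- The *control* has the scope and $H$ as its parents.

For every child of $H$, the prescribed effect of a row is the value of $H$ in that row. The prior of $H$ has effect $+$.

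For each three-variable block we add a root $Z$, with effect $+$, and evidence variables $F_1,F_2$ with $pa(F_i)=\{X_0,X_i,Z\}$. A row of $F_i$ has effect $-$ if $X_0=-$ or $(X_i,Z)=(+,-)$, and effect $+$ otherwise. This defines a backbone and a complete pattern of polynomial size.

*From a realisation to a solution.* As $\delta$ has total mass zero, the left side of (7) equals $\sum_\pi\delta(\pi)(N(\pi)-r+1)$, summed over the rows of the test. By (2) it is positive. So all linear inequalities hold, and in particular $b,c>0$.

Given the evidence, $Z$ is separated from $H$ by its block. Its posterior odds given the block are a product of a factor from $F_1$ and a factor from $F_2$. Hence there are positive $\alpha_\pm,\beta_\pm$ such that
$$\delta(+,s,t,Z=+)=\delta(+,s,t)\,K_{st},\qquad K_{st}=\frac{\alpha_s\beta_t}{1+\alpha_s\beta_t}.$$
Three of the effects prescribed for $F_1$ say that
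$$aK_{++}>bK_{+-},\qquad a(1-K_{++})<b(1-K_{+-}),\qquad dK_{--}>cK_{-+}.$$
Thus $a,d>0$. Dividing the first inequality by the second gives $\beta_+>\beta_-$. Likewise, $F_2$ gives $\alpha_+>\alpha_-$. The first and third inequalities now yield
$$\frac{ad}{bc}>\frac{K_{+-}K_{-+}}{K_{++}K_{--}}=\frac{(1+\alpha_+\beta_+)(1+\alpha_-\beta_-)}{(1+\alpha_+\beta_-)(1+\alpha_-\beta_+)}>1,$$
since the last numerator exceeds its denominator by $(\alpha_+-\alpha_-)(\beta_+-\beta_-)$. This proves (5).

*From a solution to a realisation.* Take a solution that also satisfies (6). We construct target values $\mu$ for $\delta$, first on the blocks and then on the scopes, and finally realise them.

On a one-variable block, put $\mu(Y=\pm)=\pm y$. On a three-variable block, use $a,-b,-c,d$ where $X_0=+$, and give each other assignment the value $-(a-b-c+d)/4$. This value is negative, because $a(a-b-c+d)>(b-a)(c-a)>0$.

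Choose the CPTs of $Z,F_1,F_2$ so that
$$b/a<\beta_+/\beta_-<d/c,\qquad c/a<\alpha_+/\alpha_-<d/b,$$
with all $\alpha_s\beta_t$ small. With $\mu$ in place of $\delta$, the rows of $F_1,F_2$ with $X_0=Z=+$ are then positive. Those with $X_0=+$ and $Z=-$ are close to $a-b<0$, $d-c>0$, $a-c<0$ and $d-b>0$, as prescribed. Those with $X_0=-$ are negative. Making the odds of $Z=+$ sufficiently smaller still where $X_0=-$ gives the prior of $Z$ the effect $+$.

We next extend $\mu$ to the union of the blocks in (7). Consider a function $\sum_i\omega_i$, with $\omega_i$ defined on block $i$, that vanishes wherever $N=r-1$. Since $r\ge2$, we can vary block $i$ within $B_i$, or within its complement, while keeping $N=r-1$. So $\omega_i$ depends only on whether $B_i$ holds. Changing which event fails then shows that the function is a multiple of $N-r+1$.

By linear duality, block marginals with a common total come from a signed measure on $\{N=r-1\}$ exactly if they integrate $N-r+1$ to zero. Choose $\mu$ outside this set with the prescribed signs, scaled so that $\sum\mu\cdot(N-r+1)=\sum_i\mu(B_i)$. The block marginals can then be corrected on the set itself. Finally, split each value over $D=\pm$: equally if $N\ne r-1$, and into a positive and a negative part otherwise. Now $\mu$ has the prescribed signs on every scope, and the scopes agree on their intersections.

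For each non-empty set $T$ contained in a scope, let $\chi_T$ be the product of its variables and let $\hat\mu(T)$ be the integral of $\chi_T$ under $\mu$. This does not depend on the scope used. Write
$$\psi=\sum_T\hat\mu(T)\chi_T=\sum_{\mathbf X}\psi_{\mathbf X},$$
assigning each term to one scope $\mathbf X$ that contains $T$. If the scopes have $m$ variables in all, Fourier inversion shows that $2^{-m}\psi$ has marginal $\mu$ on every scope.

Make the CPTs of the tests constant, and put $\Pr(X=+|H)=\frac14$ for every variable $X$ in a scope. After the roots $Z$ are summed out, each factor not belonging to a control is a function of $H$ and a single scope, and can be cancelled by that scope's control. We can thus choose the controls so that
$$\Pr(H=s,\mathbf x\,|\,\mathbf e)\propto\prod_{\mathbf X}\big(1+s\varepsilon\psi_{\mathbf X}(\mathbf x)\big).$$
Since $\psi$ sums to zero, $q=\frac12+O(\varepsilon^2)$ and $\delta(\mathbf x)=2^{-m-1}\varepsilon\psi(\mathbf x)+O(\varepsilon^2)$. On every scope, therefore, $\delta=\frac\varepsilon2\mu+O(\varepsilon^2)$. For small $\varepsilon>0$, the tests and the variables $Z,F_1,F_2$ have the prescribed effects.

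The controls and $H$ have their prescribed effects in every quantification. For a variable $X$ in a scope, the posterior probability of $X=+$ given $H=s$ is close to $\frac12$, and so exceeds $\frac14$. By (1), its row $H=s$ has effect $s$. The whole pattern is realised. $\square$

## 7 Discussion

We have studied how the qualitative effects of different parameters constrain one another, for queries with one binary hypothesis variable. The category '?' of [5] has considerable internal structure. Between two CPTs, all pairwise constraints are explained by anchors. In a binary polytree, all constraints are generated by at most two signs per variable, so directions of change assumed in a tuning task can be checked for consistency before any probability is assessed. Unless $\mathrm P=\exists\mathbb R$, no polynomial-time test covers all polytrees, or all binary networks with at most six parents per variable.

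Proposition 1 leaves out pairs from the CPT of one variable in $\mathbf R$, and such pairs can be linked in further ways. Consider the binary network $H\to U\to V\to E\leftarrow A\to U$ with evidence for $E$, and let $x_+,x_-$ be the two parameters of $V$. The output equals $\Pr(h)$ whenever $x_+=x_-$. It follows that $q-\Pr(h)$ is a constant multiple of $(x_+-x_-)/\Pr(e)$, and that the two effects are always opposite, although neither parameter has an anchor. We leave open the classification of such pairs, and the extension of Propositions 1 and 2 to several hypothesis variables.
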